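# Kernel Polytope Faces Pursuit on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytope Faces Pursuit (PFP) builds sparse regressors by sliding over the faces of the polar polytope. The same path is known as the inverse scale space flow, and it describes the training of diagonal linear networks from small initialisation. The classical bad inputs for path-following methods are specified to exponential precision, so one expects the noise in a regression problem to destroy them. We determine how far this is true. For $m$ examples, a kernel matrix of polynomial condition number, and Gaussian output noise of level $\sigma\le m^{-C}$, the largest possible expected number of steps is $2^{\Theta(\min\{m,\ \sqrt m+\log(1/\sigma)\})}$. At a polynomial signal-to-noise ratio this is $2^{\Theta(\sqrt m)}$, although the Lasso path on the same data has polynomial length. The lower bound holds with high probability, from the usual starting point, and for the Gaussian kernel. On our instances the algorithm measures the noise, cancels it digit by digit, and then enters an exponentially long path.

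**Keywords:** Polytope Faces Pursuit, Inverse Scale Space, Smoothed Analysis, Regularisation Paths, Regression, Kernel methods.

## 1 Introduction

Kernel regressors with few basis functions are cheap to evaluate and admit compression bounds on their generalisation error [7]. Given $m$ examples with kernel matrix $K$ and outputs $y$, the convex route to such regressors starts from

$$\min_\alpha\ \|\alpha\|_1\quad\text{s.t.}\quad K\alpha=y, \tag{1}$$

whose dual is a linear program over the polar polytope,

$$\max_c\ y'c\quad\text{s.t.}\quad \|Kc\|_\infty\le 1. \tag{2}$$

On noisy data the useful regressors are the sparse fits met on the way to the solution of (1). One such sequence is the Lasso path, computed by the LARS homotopy [8].

Plumbley's Polytope Faces Pursuit (PFP) [18] gives another. It starts at $c=0$, moves in the direction $y$, and slides along the faces that it meets, releasing any constraint that holds it back. Diethe and Hussain [7] introduced the kernel version (KPFP). They motivated it by the cost of following the Lasso path, and by the expectation that PFP costs about as much as Orthogonal Matching Pursuit. However, a released basis function can return, so that expectation depends on the number of steps.

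This path has since been studied under other names. It is the inverse scale space flow computed by Burger et al. [5], and proposed by Osher et al. [16] as an unbiased replacement for the Lasso path. Pesme and Flammarion [17] showed that it lists the saddles visited by gradient flow on a diagonal linear network as the initialisation vanishes (see also [4]). Their general bound on its length is the number of possible supports.

Exponential examples are known for the Lasso path [12], and for the gravitational method in linear programming [15], a close relative of PFP. Smoothed analysis [19] is the standard explanation of why such examples are not met in practice. After a small random perturbation, both the shadow vertex simplex method [19,2,1] and the Lasso path [11] have polynomial length. These methods are parametric: every point of the path solves an optimisation problem of its own. A point on the PFP path depends on the whole history of releases, and we know of no smoothed analysis for it.

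We give one for the perturbation that regression supplies, namely noise in the outputs. At a polynomial signal-to-noise ratio and condition number, noise reduces the number of steps to $2^{O(\sqrt m)}$ (Theorem 1). Our main result is that it does no more than this (Theorem 2).

The upper bound uses an idea from the smoothed analysis of local search [13,9], that a long block of steps cannot make very little progress. Superpolynomial smoothed lower bounds are known for policy iteration [6] and for the 3-FLIP heuristic for Max-Cut, where Michel and Scott [14] also reach the exponent $\sqrt m$. The difficulty in our setting is that there is no pivot rule or starting point to choose. Moreover the position $c(t)$ is a Lipschitz function of $y$, so the late digits of the noise hardly move it. We make these digits matter by driving the path through ever shorter time scales.

## 2 Kernel Polytope Faces Pursuit with Noisy Outputs

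### 2.1 Preliminaries

The kernel matrix $K$ is $m\times m$ and positive definite. We call it *Gaussian* if $K[i,j]=\exp(-\|x_i-x_j\|^2/2)$ for some inputs $x_1,\dots,x_m$. The outputs are $y=f+\xi$, where $f$ is fixed and $\xi\sim\mathcal N(0,\sigma^2I)$. A prime denotes the transpose. Unmarked norms are Euclidean or spectral, and inequalities between vectors are entrywise.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $K[:,I]$ | Columns of $K$ indexed by $I$ |
| $\alpha$, $r=y-K\alpha$ | Weight vector and residual |
| $\alpha(I)$, $r(I)$ | Least-squares weights and residual using the columns in $I$ |
| $c$ | Current point of the polar polytope |
| $N$ | Total number of steps |
| $N_k$ | Number of steps before $\alpha$ first has more than $k$ nonzero entries |
| $A^\dagger$, $\mathbf 1$ | Pseudo-inverse of $A$, vector of ones |

### 2.2 Algorithm

A signed column $a=\pm K[:,i]$ is *tight* if $a'c=1$.

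> **Algorithm 1.** Path-following KPFP
>
> 1. Set $c=0$, $\alpha=0$, $r=y$.
> 2. While $r\ne0$, perform the following *step*.
>    - Find face: let $1/\tau$ be the largest scaled correlation $a'r/(1-a'c)$ over signed columns with $a'r>0$.
>    - Move: $c\leftarrow c+\tau r$.
>    - Add and release: let $K\alpha$ be the projection of $y$ onto the cone generated by the tight signed columns, and set $r=y-K\alpha$.

We regard $c$ as moving with velocity $r$ for time $\tau$. The projection is characterised by the following conditions:

$$\begin{gathered}K\alpha\text{ is a nonnegative combination of tight signed columns,}\\ a'r\le0\text{ for all tight }a,\text{ with equality for those used.}\end{gathered} \tag{3}$$

An implementation that releases negative weights one at a time satisfies (3) whenever it moves a positive distance within the polytope. It therefore follows the same path and takes at least as many steps.

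The pseudo-code in [7] contains a shortcut: it replaces $c$ by the least-norm solution of the active constraints. This makes the same choices up to the first release, but may leave the path afterwards. Our results concern the path itself, which is also the object studied in [5,16,17].

**Lemma 1.** *If $\alpha$ has support $I$ then $\alpha=\alpha(I)$. Consecutive residuals $r,r_+$ satisfy*

$$\|r\|^2-\|r_+\|^2\ge\|r-r_+\|^2>0 .$$

*In particular no support is repeated, and $N<2^m$.*

*Proof.* By (3), $r$ is orthogonal to the columns in use. This gives the first claim, and shows that these columns stay tight during the move. The old fit therefore lies in the new cone, and the weak inequality is the Pythagorean inequality for projection onto a convex set. The newly tight column has $a'r>0\ge a'r_+$, so $r\ne r_+$. □

### 2.3 Bounds on the Number of Steps

We state the upper bound for any sparsity level $k\ge1$. Let $M_k$ be the number of subsets of $\{1,\dots,m\}$ of size at most $k$, and let $b=\lceil\sqrt{\log_2M_k}\,\rceil$. Suppose that the singular values of $K[:,U]$ lie in $[\lambda_-,\lambda_+]$ whenever $|U|\le2k+b$, and put $\kappa=\lambda_+/\lambda_-$. For $k=m$ we have $N_k=N$ and $b=\lceil\sqrt m\,\rceil$, and $\kappa$ can be taken to be the condition number of $K$.

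**Theorem 1.** *With probability at least $1-\delta$,*

$$N_k\le 2^b+16^b\,\frac{m^2\kappa^2\|y\|^2}{\sigma^2\delta^{2/b}} .$$

*Consequently $\mathbb E N_k\le1+2^b+64^bm^2\kappa^2(\|f\|^2/\sigma^2+m)$.*

*Proof.* For $|I|\le k$ define $z_j(I)=\lambda_-\alpha_j(I)$ if $j\in I$, and $z_j(I)=K[:,j]'r(I)/\lambda_+$ otherwise. Fix $I$ and a set $J$ of size $b$. Let $U=I\cup J$, and let $P$ be the projection onto the span of $K[:,U]$.

The vector $z_U(I)$ is a linear function of $Py$. The decomposition $Py=K\alpha(I)+Pr(I)$ is orthogonal, and gives $\|Py\|\le\kappa\|z_U(I)\|$. Hence the covariance of $z_U(I)$, and so that of $z_J(I)$, is at least $\sigma^2/\kappa^2$ times the identity. Bounding the Gaussian density,

$$\Pr\{|z_j(I)|\le\epsilon\ \text{ for all }j\in J\}\le(\kappa\epsilon/\sigma)^b .$$

Take $\epsilon=\sigma\delta^{1/b}/(2^bm\kappa)$ and sum over the at most $2^{b^2}m^b$ pairs $(I,J)$. With probability at least $1-\delta$, every $I$ has fewer than $b$ indices with $|z_j(I)|\le\epsilon$. Assume this.

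Suppose that $|I|,|\tilde I|\le k$ and $\|r(I)-r(\tilde I)\|\le\epsilon$. For $j\in I\setminus\tilde I$ we have $|\alpha_j(I)|\le\|\alpha(I)-\alpha(\tilde I)\|\le\epsilon/\lambda_-$. For $j\in\tilde I\setminus I$ we have $|K[:,j]'r(I)|\le\lambda_+\epsilon$. So $I$ and $\tilde I$ differ only where $|z_j(I)|\le\epsilon$, and for a given $I$ there are at most $2^{b-1}$ such sets $\tilde I$.

Supports do not repeat, so within any $2^b$ consecutive steps the residual moves more than $\epsilon$ from its initial value. By Lemma 1 and the Cauchy–Schwarz inequality, these steps reduce $\|r\|^2$ by at least $\epsilon^2/2^b$. Thus $N_k\le2^b(1+2^b\|y\|^2/\epsilon^2)$, which is the first claim. For the second, take $\delta=1/M_k$ and use $N_k<M_k$ on the exceptional event. □

The matching lower bound is proved in Section 3.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. For all large $m$ and all $0<\sigma\le m^{-C}$, there are a Gaussian kernel matrix $K$ of condition number at most $m^C$ and a vector $f$ with $\|f\|\le1$ such that, with probability at least $1-1/m$,*

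$$\log_2N\ \ge\ c_0\min\{m,\ \sqrt m+\log_2(1/\sigma)\}.$$

Lemma 1 and the two theorems determine the order of the exponent throughout this range of noise levels.

**Corollary 1.** *Let $N^*(m,\sigma)$ be the supremum of $\mathbb EN$ over $\|f\|\le1$ and kernel matrices of condition number at most $m^C$. Uniformly in $0<\sigma\le m^{-C}$,*

$$\log N^*(m,\sigma)=\Theta\big(\min\{m,\ \sqrt m+\log(1/\sigma)\}\big).$$

*The same holds if only Gaussian kernel matrices are allowed.*

Algorithm 1 also applies to a rectangular design $X$ in place of $K$, stopping when $X'r=0$. In that form it computes the flow of [5,16,17], and the noise need not be small.

**Corollary 2.** *There are linear regression problems with $m$ features, polynomially many observations, polynomial condition number, mean outputs in $[-1,1]$ and independent $\mathcal N(0,1)$ noise, on which the inverse scale space flow has $2^{\Omega(\sqrt m)}$ jumps with probability at least $1-1/m$.*

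*Proof.* Let $T=\lceil m^{2C}\rceil$, take $K$ and $f$ from Theorem 2 with $\sigma=T^{-1/2}$, and stack $T$ copies of each. Then $X'(y-X\alpha)=TK(\bar y-K\alpha)$, where $\bar y\sim\mathcal N(f,\sigma^2I)$ is the average of the $T$ output blocks. The weight sequence is therefore that of $(K,\bar y)$. □

**Remark 1.** For comparison, a crude leave-one-out estimate shows that the Lasso path is short on these data. Let $g_j(\lambda)$ be the fit that minimises $\frac12\|y-K\alpha\|^2+\lambda\|\alpha\|_1$ without column $j$. Column $j$ can enter or leave the full path only when

$$K[:,j]'y=K[:,j]'g_j(\lambda)\pm\lambda .$$

Condition on the projection $Py$ of $y$ onto the other columns. The left side is then Gaussian with standard deviation at least $\sigma/\|K^{-1}\|$. The right side is a fixed $(1+\kappa\sqrt m)$-Lipschitz function of $\lambda$, and $g_j$ vanishes for $\lambda\ge\|K\|\|Py\|$. The expected number of crossings on an interval is at most the total variation times the maximal density. So the path has at most $m+2\kappa^2m^{3/2}\,\mathbb E\|y\|/\sigma$ kinks in expectation. At $\sigma=m^{-C}$ this is polynomial, while KPFP takes $2^{\Omega(\sqrt m)}$ steps.

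## 3 Hard Instances

The instance has three parts. A *counter* with $4s$ coordinates takes $2^{s-1}$ steps, provided that its data are correct to $O(s)$ binary digits. A *converter* reads that many digits of the noise in each counter coordinate and subtracts them, in the manner of a successive-approximation analogue-to-digital converter. This takes $O(s^2)$ coordinates, which explains the exponent $\sqrt m$. A *clock* halves the time scale at each tick while keeping its own speed. On a short enough time scale, an exponentially small displacement decides whether a constraint is tight, and the converter can detect this.

### 3.1 Reflected Systems

Let $\Sigma$ be a diagonal matrix of signs, and let $u=\mathbf 1-\Sigma Kc$ be the vector of *slacks*. While $u<2\cdot\mathbf 1$, only the constraints $u\ge0$ can be tight. Put $H=\Sigma K^{-2}\Sigma$, $p=\Sigma K^{-1}y$ and $\mu=\Sigma\alpha$. The right derivative of $u$ is $\dot u=-\Sigma Kr$, so (3) becomes

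$$u\ge0,\qquad \mu=p+H\dot u\ge0,\qquad \mu_iu_i=\mu_i\dot u_i=0\ \text{ for all }i. \tag{4}$$

For any positive definite $H$, we call (4) the *reflected system* with *drift* $p$. It is a Skorokhod problem in an orthant (cf. [10]). It has a continuous piecewise linear solution from every initial slack, constructed as in Algorithm 1. We use four elementary facts.

**(a)** The velocity $\dot u$ is the unique minimiser of $\frac12v'Hv+p'v$ subject to $v_i\ge0$ where $u_i=0$, because (4) gives the optimality conditions. So the solution is unique, and to identify a velocity it suffices to check (4).

**(b)** Any block $B$ of coordinates satisfies (4) with matrix $H[B,B]$ and drift $\tilde p=p_B+H[B,B^c]\dot u_{B^c}$. Since $\mu_B'\dot u_B=0$, we have $\|\dot u_B\|\le\|\tilde p\|/\lambda_{\min}(H[B,B])$.

**(c)** Multiplying the initial slack by a positive number rescales space and time by that number. Multiplying both $H$ and $p$ by a positive number does not change $u$. For a positive diagonal $D$, the path $Du$ solves the system $(D^{-1}HD^{-1},D^{-1}p)$.

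**(d)** For $i\ne j$ call $W_{ij}=-H[i,j]$ the *coupling* between $i$ and $j$. Define the *drive*

$$d_i=\Big(-p_i+\sum_{j\ne i}W_{ij}\dot u_j\Big)\Big/H[i,i].$$

Then $\dot u_i=d_i$ if $u_i>0$, and $\dot u_i=\max(d_i,0)$ if $u_i=0$.

A coordinate *lands* when its slack reaches zero, and *rests* while $u_i=\dot u_i=0$. A resting coordinate contributes nothing to any other drive, whatever the noise in its own drift.

### 3.2 Construction

Let $\gamma>0$ be a small absolute constant. Constants implied by $O(\cdot)$ do not depend on $\gamma$, and $m$ is large given $\gamma$. Put

$$\theta=m^{-4},\qquad\eta=m\theta,\qquad\rho=\theta^{40},\qquad\beta=\cos2\theta/\cos\theta .$$

Let $s\ge m^{1/3}$ and $R\ge0$ be integers with $0.9^R\ge\gamma^{4s}$. The converter has $R$ stages, and its precisions are

$$\epsilon_k=\rho^6\gamma^{4s}\,0.9^{\,k-1-R}\le\rho^6,\qquad k=1,\dots,R+1 .$$

For $k\le R$ choose the integer $\ell_k$ so that $\rho_k=2^{\ell_k}\epsilon_k\in[\rho,2\rho)$. Set

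$$w_k=0.3\,\epsilon_k/\rho_k^3,\quad a_1=1,\quad g_k=a_k+\ell_k-1,\quad a_{k+1}=g_k+s+1,\quad F=a_{R+1}+1 .$$

The clock consists of *links* $0,\dots,F+1$. Link $i$ has nominal drift $\beta^i\cos\theta$, and the block of $H$ on the links is

$$\big[\cos((i-j)\theta)\big]_{i,j}+\theta^5I .$$

The coordinates in Table 2 have diagonal entry $1$. The indices range over $0\le j<4s$ and $1\le k\le R$. Couplings are symmetric, and those not listed are zero. The *thresholds* $\omega_{kj}$ are independent and uniform on $[1/2,2/3]$, and will be fixed at the end.

**Table 2.** The counter (targets) and the converter (relays and bits)

| Coordinate | Nominal drift | Couplings |
|---|---|---|
| target $j$ | $\epsilon_1/2$ | $\rho_k$ to each of links $a_k,\dots,g_k$, for every $k$ |
| | | $-\rho\gamma^j$ to link $F+1$ |
| | | if $j=0$: $-\rho/40$ to link $F-1$ |
| | | if $4\nmid j$: $-2\gamma$ to target $j-1$ |
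| | | if $j=4,8,\dots$: $-1.1\gamma$ to target $j-1$ and $-1.1\gamma^4$ to target $j-4$ |
| relay $(k,j)$ | $9\rho_k^2$ | $\rho_k$ to target $j$, and $-5\rho_k^2$ to link $g_k$ |
| bit $(k,j)$ | $\omega_{kj}\rho_k^3$ | $-\rho_k$ to relay $(k,j)$, and $-w_k$ to target $j$ |
| filler | $1$ | none |

Since $\ell_k=O(s\log(1/\gamma))$, there are at most $C_\gamma s(R+1)$ links, targets, relays and bits. We assume that

$$C_\gamma\,s(R+1)\le m-3, \tag{5}$$

and add fillers to make exactly $m-3$ *main* coordinates. Let $H_0$ be their matrix. Its link block has positive entries and eigenvalues at least $\theta^5$. Its remaining block differs from the identity by a matrix with absolute row sums $O(\gamma)$. The entries between the two blocks are $O(\rho)$. Hence

$$\tfrac12\theta^5I\preceq H_0\preceq2mI,\qquad H_0\mathbf 1\ge\tfrac12\mathbf 1 . \tag{6}$$

Finally we add two *starters*. Let $e_0$ be the unit vector of link $0$. Let $p^\circ$ be the nominal main drift with the entries of the bits replaced by zero, and put

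$$p^*=\mathbf 1-e_0-H_0e_0,\qquad h_1=p^*-H_0\mathbf 1,\qquad h_2=p^\circ-p^* .$$

Each starter has diagonal entry and nominal drift $\theta^{-30}$. The entries of $H$ between starter $i$ and the main block form the vector $h_i$, and the entry between the two starters is zero.

This defines a matrix $H$ of order $m-1$, which does not depend on $\omega$, and a nominal drift $\bar p(\omega)$. Let $u^0$ be $1$ on the main coordinates, $2$ on the first starter and $3$ on the second.

**Proposition 1.** *Fix any $\Delta$ with $\|\Delta\|\le\rho\epsilon_1$, and let $p=\bar p(\omega)+\Delta$. With probability $1-O(m^{-2})$ over $\omega$, every solution of (4) that starts within $\theta^{10}$ of $u^0$ changes velocity at least $2^{s-1}$ times before any $u_i$ reaches $u^0_i+1$.*

The next three subsections prove this proposition.

### 3.3 The Clock

**Lemma 2.** *The eigenvalues of $H$ lie in $[\theta^6,\theta^{-31}]$, and $\|H^{-1}p-\mathbf 1\|\le\theta^{16}$. The starters never rise, and the main velocity always has norm at most $\theta^{-6}$. There is a time $t_0$ at which link $0$ has slack $1+o(1)$ and all other slacks are zero. Until then no main slack exceeds $1+o(1)$.*

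*Proof.* We have $\|h_i\|\le m^2$, which with (6) gives the eigenvalue bounds. Let $V$ be the larger of the two starter speeds. By (b) the main velocity has norm at most $\theta^{-6}(1+V)/10$. By (d) each starter has drive $-1+O(\theta^{23})(1+V)$. So $V\le2$, and each starter falls at speed $1+O(\theta^{23})$ until it lands, and then rests. The two landing times are $2+o(1)$ and $3+o(1)$.

Until the first starter lands, the main block has drift $H_0\mathbf 1+e(t)$ with $\|e(t)\|\le\theta^{22}$. Initially all slacks are positive and $\dot u=-H^{-1}p$, so (6) gives the estimate for $H^{-1}p$.

Now write $u$ for the main slacks and $\|v\|_0^2=v'H_0v$. Compare $u$ with $\bar u=\max(1-t,0)\mathbf 1$, which solves (4) with matrix $H_0$ and drift $H_0\mathbf 1$. Complementarity gives $(u-\bar u)'(\mu-\bar\mu)\le0$, and therefore

$$\tfrac{d}{dt}\tfrac12\|u-\bar u\|_0^2\le\|u-\bar u\|\,\|e\| .$$

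Thus $\|u-\bar u\|_0\le\theta^9$ throughout this period. Also

$$\tfrac{d}{dt}\tfrac12\|u\|_0^2=-u'(H_0\mathbf 1+e)\le-\|u\|/4 .$$

So $\|u\|_0$, which is at most $\theta^9$ at time $1$, decreases at rate at least $1/(4\sqrt{2m})$ while positive. It is zero from time $3/2$ until the first starter lands.

Between the two landings the main drift is $p^*+O(\theta^{22})$. Conditions (4) hold if link $0$ rises at speed $1+o(1)$ and all other main coordinates rest, since their multipliers are then $1+o(1)$. Take $t_0$ to be the second landing time. □

**Lemma 3.** *There are times $t_0<t_1<\dots<t_{F+1}$ such that, during the phase $[t_i,t_{i+1})$, link $i$ falls to zero at speed $2+O(\theta)$, link $i+1$ rises from zero at speed $1+O(\theta)$, and all other links rest.*

*Proof.* First ignore $\Delta$, the term $\theta^5I$ and the other coordinates. Try $\dot u_i=-2\beta^i\cos\theta$ and $\dot u_{i+1}=\beta^i$, with the remaining links at rest. The addition formula for cosines gives

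$$\mu_j=\beta^i\psi(j-i),\qquad\psi(l)=\beta^l\cos\theta-\cos((l+1)\theta).$$

We have $\psi(0)=\psi(1)=0$, and $\psi''\ge\theta^2/2$ on $[-m,m]$. Hence $\psi(l)\ge\theta^2l(l-1)/4\ge\theta^2/2$ at every other integer in this range. Also $\beta^i=1+O(\theta)$.

Now restore the ignored terms. By the speed bound in Lemma 2, $\Delta$ and the other coordinates change the drift of each link by at most $\theta^5$. The block of $H$ on links $i,i+1$ has least eigenvalue at least $1-\cos\theta\ge\theta^2/3$. So the equations $\mu_i=\mu_{i+1}=0$ can be restored by changing the two velocities by $O(\theta^3)$. The other multipliers change by $O(\theta^3)$ and remain positive. By (a) and (b), this is the true velocity until link $i$ lands. Induction on $i$ finishes the proof. □

We call $[t_i,t_{i+1})$ *phase $i$*. Its length $\tau_i$ satisfies $\tau_{i+1}=\frac12\tau_i(1+O(\theta))$, so

$$\tau_j=2^{\,i-j}\tau_i\,(1+O(\eta))\qquad\text{for all }i,j. \tag{7}$$

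From now on we consider only times in $[t_0,t_{F+1})$.

### 3.4 The Converter

Let $V_{\rm t},V_{\rm r},V_{\rm b}$ be the largest speeds of a target, a relay and a bit at a given time. Fact (d) and Lemma 3 give

$$\begin{aligned}
V_{\rm t}&\le4\rho(1+O(\theta))+O(\gamma)V_{\rm t}+O(m\rho)(V_{\rm r}+V_{\rm b}),\\
V_{\rm r}&\le O(\rho^2)+O(\rho)(V_{\rm t}+V_{\rm b}),\\
V_{\rm b}&\le O(\rho^3)+O(\rho)V_{\rm r}+\rho^3V_{\rm t}.
\end{aligned}$$

Hence $V_{\rm t}\le5\rho$, $V_{\rm r}=O(\rho^2)$ and $V_{\rm b}=O(\rho^3)$. The fillers rest, and $t_{F+1}-t_0=O(1)$. So no main slack exceeds $1+o(1)$, which gives the bound on $u$ required in Proposition 1. Table 2 now gives two more facts.

- Relay $(k,j)$ has negative drive outside phase $g_k$.
- Bit $(k,j)$ has negative drive unless its relay is falling. While its relay rests, the drive is $-\rho_k^3(\omega_{kj}+O(\rho))$.

Stage $k$ runs from $T_k=t_{a_k-1}$ to $T_{k+1}$. A bit of stage $k$ is *set* if its slack is positive throughout $[T_{k+1},t_{F+1})$. Write $p_j$ for the drift of target $j$ and $p_{kj}$ for that of bit $(k,j)$. We say that the system is *ready* at $T_k$ if the following hold.

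1. All targets and relays have zero slack. So do all bits, except for set bits of earlier stages.
2. Every target has *corrected drift*
$$\pi_j=p_j-\sum_{i<k:\ (i,j)\text{ set}}w_i\,p_{ij}\ \in\ [0.3\,\epsilon_k,\ 0.8\,\epsilon_k].$$

The system is ready at $T_1=t_0$.

Suppose that it is ready at $T_k$. A set bit $(i,j)$ has velocity exactly $-p_{ij}-w_i\dot u_j$, where $u_j$ is the slack of target $j$. It therefore contributes $w_ip_{ij}+w_i^2\dot u_j$ to the drive of that target. During stage $k$, the other relays and bits of stages different from $k$ rest. Thus target $j$ has drive

$$d_j=-\pi_j+(\tilde W\dot u_{\rm t})_j+(\text{link terms})+(\text{terms of relay and bit }(k,j)). \tag{8}$$

Here $u_{\rm t}$ is the vector of target slacks, and $\tilde W$ is the matrix of couplings between targets, with the sums of the $w_i^2$ on its diagonal. Its absolute row sums are $O(\gamma)$.

**Lemma 4.** *Let $k\le R$. Fix thresholds of the earlier stages for which the system is ready at $T_k$. Then it is ready at $T_{k+1}$, except on a set of stage-$k$ thresholds of probability $O(s\eta)$. This set does not depend on the initial slack.*

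*Proof.* Write $a=a_k$ and $g=g_k$, and let $U(t)$ be the sum of the slacks of links $a,\dots,g$. It rises from zero in phase $a-1$, and then decreases, returning to zero at $t_{g+1}$.

*Amplifying the drift.* Before $t_g$, the relays and bits of stage $k$ rest. At $T_k$ every target has drive $\rho_k(1+O(\gamma))$ and starts to rise. As long as all target slacks are positive, (8) integrates exactly to

$$u_{\rm t}(t)=(I-\tilde W)^{-1}\big(\rho_kU(t)\mathbf 1-(t-T_k)\pi\big).$$

Each entry increases in phase $a-1$ and decreases afterwards. By Lemma 3, (7) and the choice of $\ell_k$, both $\rho_kU(t_g)$ and $\epsilon_k(t_g-T_k)$ equal $2\rho_k\tau_g(1+O(\eta))$. At $t_g$ the formula therefore gives

$$u_j(t_g)=2\rho_k\tau_g\big(1-\pi_j/\epsilon_k+O(\gamma)\big)>0,$$

so it is valid up to that time.

Throughout phase $g$, target $j$ has drive $-2\rho_k(1+O(\gamma))$. It lands, and then rests for the final fraction $\pi_j/\epsilon_k+O(\gamma)$ of the phase.

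*Reading it.* In phase $g$, relay $(k,j)$ has drive $\rho_k^2(1+O(\theta))+\rho_k\dot u_j$. This is negative while the target falls, and equals $\rho_k^2(1+O(\theta))$ once the target rests. Write the slack of the relay at $t_{g+1}$ as $\rho_k^2\tau_gZ_j$. Then

$$Z_j=\pi_j/\epsilon_k+O(\gamma). \tag{9}$$

The bits of stages $k,k+1,\dots$ rest throughout $[t_0,t_{g+1})$, whatever their thresholds. So the other coordinates solve the system with those bits deleted, starting from a positive multiple of $e_0$. By (a) and (c), $Z_j$ depends neither on those thresholds nor on the initial slack.

*Storing one digit.* On $[t_{g+1},T_{k+1})$ the targets rest. Indeed, suppose that their slacks are zero, so that their velocities are nonnegative. In (8) the link terms vanish, and the relay term is nonpositive because the relay cannot rise. The bit has velocity at least $-p_{kj}-w_k\dot u_j$, and $w_kp_{kj}\le0.21\epsilon_k$. Hence

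$$d_j\le-0.09\,\epsilon_k+O(\gamma)V_{\rm t}\qquad\text{for all }j,$$

which forces $V_{\rm t}=0$.

The relay therefore falls at speed $9\rho_k^2(1+O(\rho))$ and lands within phase $g+1$. The bit rises during this fall. Afterwards the slack of the bit is

$$\rho_k^3\big(\tau_gZ_j-(\omega_{kj}+O(\rho))(t-t_{g+1})\big),$$

until this reaches zero, from which time it rests. For $t\ge T_{k+1}=t_{g+s}$, equation (7) gives $t-t_{g+1}=\tau_g(1+O(\eta))$.

So there is an absolute constant $C_1$ such that the bit is set if $Z_j>\omega_{kj}+C_1\eta$, and lands before $T_{k+1}$ if $Z_j<\omega_{kj}-C_1\eta$. Since $Z_j$ does not depend on $\omega_{kj}$, one of these alternatives holds for every $j$, except with probability $O(s\eta)$.

*The new drift.* If the bit is not set, then $\pi_j$ is unchanged, and (9) gives $\pi_j/\epsilon_k\in[0.3,\ 2/3+O(\gamma)]$. If it is set, then $\pi_j/\epsilon_k\ge\omega_{kj}-O(\gamma)$, and this ratio is reduced by $0.3\,\omega_{kj}+O(\rho)$. Its new value lies in $[0.35-O(\gamma),\ 0.66]$. For small $\gamma$ both intervals lie in $[0.27,0.72]$. Since $\epsilon_{k+1}=0.9\,\epsilon_k$, the system is ready at $T_{k+1}$. □

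By (5), the system is ready at $T_{R+1}$ with probability $1-O(sR\eta)=1-O(m^{-2})$. The corrected drifts then satisfy

$$0<\pi_j\le\rho^6\gamma^{4s}. \tag{10}$$

### 3.5 The Counter

**Lemma 5.** *If the system is ready at $T_{R+1}$, then target $4(s-1)$ lands $2^{s-1}$ times during phase $F$.*

*Proof.* From $T_{R+1}=t_{F-2}$ onwards, (8) holds without its last term. In phase $F-2$ the link terms are nonpositive, so all targets rest. In phase $F-1$, target $0$ rises at speed $(\rho/20)(1+O(\gamma))$. The others still rest, because couplings between distinct targets are nonpositive. So at $t_F$ target $0$ has slack $(\rho\tau_F/10)(1+O(\gamma))$, and the others have slack zero.

In phase $F$, the link term of target $j$ is $-\rho\gamma^j(1+O(\theta))$. Normalise the target velocities by $v_j=\dot u_j/(\rho\gamma^j)$. Suppose that at some time $|v_i|\le2$ for all $i<j$, and let $V=\max_{i\ge j}|\dot u_i|$. By (8) and (10), $V\le O(\rho\gamma^j)+O(\gamma)V$, so $V=O(\rho\gamma^j)$. The targets $i\ge j$ thus contribute $O(\rho\gamma^{j+1})$ to $d_j$. With constants independent of $j$, we obtain

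$$\frac{d_j}{\rho\gamma^j}=O(\gamma)+\begin{cases}-1,&j=0,\\-1-2v_{j-1},&4\nmid j,\\-1-1.1\,(v_{j-1}+v_{j-4}),&j=4,8,\dots\end{cases} \tag{11}$$

We apply (11) to the targets in increasing order. Every normalised speed found below is at most $2$, so its hypothesis always holds.

We claim that target $4l$, for $0\le l<s$, falls to zero $2^l$ times. Each fall has normalised speed $1+O(\gamma)$. If a fall lasts for time $\tau$, then the target rests until at least $5\tau$ after that fall began, and this whole interval lies in phase $F$. At all other times the target rests, or rises with $v_{4l}\le2$. The claim holds for $l=0$, with $\tau=(\tau_F/10)(1+O(\gamma))$.

Assume the claim for $j=4l$, and measure time from the start of one of its falls. By (11), each of the targets $j+1,j+2,j+3$ rises exactly while its predecessor falls. It then falls while its predecessor rests. Both motions have normalised speed $1+O(\gamma)$. Up to errors $O(\gamma\tau)$, the four targets $j,\dots,j+3$ therefore fall during

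$$[0,\tau],\quad[\tau,2\tau],\quad[2\tau,3\tau],\quad[3\tau,4\tau].$$

In particular, targets $j$ and $j+3$ both rest during $[\tau,2\tau]$ and $[4\tau,5\tau]$, up to the same errors.

Target $j+4$ has positive drive only during the falls of targets $j$ and $j+3$, when it rises at normalised speed $0.1+O(\gamma)$. After each of these two rises, it falls at normalised speed $1+O(\gamma)$ for a time $(0.1+O(\gamma))\tau$. The rest periods required by the claim end at $(1.5+O(\gamma))\tau$ and $(4.5+O(\gamma))\tau$. These times precede the fall of target $j+3$ and the time $5\tau$, respectively. So each fall of target $j$ produces two falls of target $j+4$ with the claimed properties.

Errors do not accumulate with $l$. Whenever a target falls, the velocities on the right of (11) are exactly zero, so its falling speed is $1+O(\gamma)$ with the constant from (11). □

Every landing changes the velocity, so Proposition 1 follows.

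### 3.6 Realisation by a Gaussian Kernel

Let $D$ be diagonal with entries $2/(u_i^0+1)\in[1/2,1]$, and let $A=D^{-1}HD^{-1}$. Let $\Sigma=\mathrm{diag}(1,\dots,1,-1)$ have order $m$. Below, $\Xi$ denotes a fixed power of $m$ that may change from line to line but does not depend on the parameter $\nu$. We take $\nu=m^{-C_2}$ for a sufficiently large constant $C_2$. The next lemma uses the flat limit of the Gaussian kernel (cf. [3]).

**Lemma 6.** *There is a Gaussian kernel matrix $K$, of condition number at most $\Xi/\nu$, such that*

$$\hat H:=\nu^2\Sigma K^{-2}\Sigma=\begin{pmatrix}A&A\mathbf 1+O(\nu\Xi)\\ \mathbf 1'A+O(\nu\Xi)&\mathbf 1'A\mathbf 1+O(\nu\Xi)\end{pmatrix}. \tag{12}$$

*Proof.* Let $B$ be symmetric with $\|B-A\|\le\theta^7$, and put $M=[I,-\mathbf 1]'\,B\,[I,-\mathbf 1]$. The null space of $M$ is spanned by $\mathbf 1$, and its other eigenvalues lie in $[1/\Xi,\Xi]$. Let $S=(M^\dagger)^{1/2}$, and take the columns of $(\nu S)^{1/2}$ as inputs. Their Gaussian kernel matrix $K_B$ depends continuously on $B$, and

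$$K_B[i,j]=1+\nu\big(S[i,j]-\tfrac12S[i,i]-\tfrac12S[j,j]\big)+O(\nu^2\Xi).$$

Split $\mathbb R^m$ into the span of $\mathbf 1$ and its orthogonal complement. The diagonal blocks of $K_B$ are $m+O(\nu\Xi)$ and $\nu S+O(\nu^2\Xi)$, and the off-diagonal blocks are $O(\nu\Xi)$. Block inversion gives $\nu K_B^{-1}=S^\dagger+O(\nu\Xi)$. This bounds the condition number, and shows that $\nu^2K_B^{-2}=M+O(\nu\Xi)$.

Let $\Phi(B)=B+O(\nu\Xi)$ be the leading block of order $m-1$ of $\nu^2K_B^{-2}$. The continuous map $B\mapsto A+B-\Phi(B)$ sends our ball into itself. By Brouwer's theorem there is a $B$ with $\Phi(B)=A$. It satisfies $B=A+O(\nu\Xi)$, and (12) follows. □

*Proof of Theorem 2.* Take $K$ from Lemma 6, which does not depend on $\omega$. Define $\bar q\in\mathbb R^m$ by requiring that $\bar q_m=1$ and that the first $m-1$ entries of $\hat H\bar q$ equal $D^{-1}\bar p(\omega)$. By (12) and Lemma 2, the first $m-1$ entries of $\bar q$ are within $\theta^{15}$ of $D\mathbf 1-\mathbf 1$ in norm.

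Put $f_0=K^{-1}\Sigma\bar q$, and run KPFP on $y=f_0+\xi_0$. By Section 3.1 and (c), the slacks start at $\mathbf 1$ and, while they stay below $2$, solve the system $(\hat H,\hat Hq)$, where $q=\bar q+\Sigma K\xi_0$. The first $m-1$ entries of $\hat Hq$ are $D^{-1}p$, where $p=\bar p(\omega)+\Delta$ and $\Delta$ is a linear function of $\xi_0$ that does not involve $\omega$.

Choose a constant $C_3$ such that $\|f_0\|\le m^{C_3}$ for all $\omega$, and such that $\|\Delta\|$ and $\|K\xi_0\|$ are at most $m^{C_3}\|\xi_0\|$. Suppose that $\|\xi_0\|\le m^{-C_3}\rho\epsilon_1$.

*The first step.* The initial velocity is $-q$. The last coordinate lands first, at time $1+O(\rho)$. Meanwhile the others move linearly, inside $(0,2)$, to a point within $O(\theta^{15})$ of $2\cdot\mathbf 1-D\mathbf 1=Du^0$.

*The last coordinate then rests.* Hold it at zero, and let the others follow the system $(A,D^{-1}p)$. By (a), it suffices to check that the last entry of $\mu=\hat H(q+\dot u)$ is nonnegative.

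If the other entries of $\mu$ vanish, then $q_m\mu_m=(q+\dot u)'\hat H(q+\dot u)>0$. Otherwise $\dot u_i=0$ for some $i<m$. The first $m-1$ entries of $\mu$ form the nonnegative vector $A(DH^{-1}p+\dot u_{<m})$, and by Lemma 2 the $i$th entry of the bracket is at least $1/4$. So these entries sum to at least $\theta^6/4$. By (12), $\mu_m$ differs from their sum by $O(\nu\Xi)$, and is positive.

*Counting steps.* By (c), the first $m-1$ slacks are now $Du$, where $u$ is a solution of the kind considered in Proposition 1. The condition $u<u^0+\mathbf 1$ says exactly that these slacks stay below $2$. Hence $N\ge2^{s-1}$ with probability $1-O(m^{-2})$ over $\omega$.

Scaling the outputs does not change $N$, so we may take $f=m^{-C_3}f_0$ and $\xi=m^{-C_3}\xi_0$. Gaussian noise satisfies $\|\xi\|\le2\sigma\sqrt m$ with probability at least $1-e^{-m/2}$. Suppose that

$$2\sigma\sqrt m\le m^{-2C_3}\rho\,\epsilon_1 . \tag{13}$$

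By Fubini's theorem there is then a fixed $\omega$, and so a fixed $f$, for which $N\ge2^{s-1}$ with probability at least $1-1/m$ over the noise.

It remains to choose $s$ and $R$ so that (5) and (13) hold.

- If $\log_2(1/\sigma)\le\sqrt m$, take $s=\lfloor c_1\sqrt m\rfloor$ and the largest $R$ with $0.9^R\ge\gamma^{4s}$. Then $R=O(s\log(1/\gamma))$, so (5) holds for a small constant $c_1$. Also $\epsilon_1\ge0.9\rho^6$, so (13) holds for all $\sigma\le m^{-C}$ once $C$ is large.
- If $\log_2(1/\sigma)>\sqrt m$, take $R=0$ and $s=\lfloor c_2\min\{m,\log_2(1/\sigma)\}\rfloor$. For a small constant $c_2$, both (5) and $\gamma^{4s}\ge\sqrt\sigma$ hold. Then $\epsilon_1\ge\rho^6\sqrt\sigma$, and (13) follows from $\sqrt\sigma<2^{-\sqrt m/2}$.

In both cases $s$ is at least a constant multiple of $\min\{m,\sqrt m+\log_2(1/\sigma)\}$. Enlarging $C$ to cover the condition number in Lemma 6 completes the proof. □

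**Remark 2.** The lower bound uses nothing about the noise except a bound on its norm. For every noise distribution supported in a ball of radius $m^{-C}$, with $C$ large enough, the same Gaussian kernel and a suitable $f$ force $2^{\Omega(\sqrt m)}$ steps with high probability.

## 4 Conclusions

We have determined the worst-case expected length of the Polytope Faces Pursuit path under small output noise, up to a constant factor in the exponent. At a polynomial signal-to-noise ratio and condition number it is $2^{\Theta(\sqrt m)}$. Noise therefore always helps, but it cannot by itself make exact path following as cheap as matching pursuit, or even as cheap as the Lasso homotopy. The same holds for the inverse scale space flow and for the sequence of saddles visited by a diagonal linear network. The whole cost comes from the release step, since the variant of [7] that omits it stops within $m$ steps. On the positive side, Theorem 1 remains polynomial while only $O(\log m)$ basis functions are in use.

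The hard instances have high-dimensional inputs and a large constant $C$, and they rely on exact zeros in $K^{-2}$. The order of the number of steps remains open when the inputs are perturbed as well as the outputs, and when the condition number is bounded by a constant.

## References

1. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613 (2025)
2. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025)
3. Barthelmé, S., Usevich, K.: Spectral properties of kernel matrices in the flat limit. SIAM Journal on Matrix Analysis and Applications 42(1), 17–57 (2021)
4. Berthier, R., Pillaud-Vivien, L.: Incremental learning in mirror flows. arXiv:2606.23198 (2026)
5. Burger, M., Möller, M., Benning, M., Osher, S.: An adaptive inverse scale space method for compressed sensing. Mathematics of Computation 82, 269–299 (2013)
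6. Christ, M., Yannakakis, M.: The smoothed complexity of policy iteration for Markov decision processes. In: STOC (2023)
7. Diethe, T., Hussain, Z.: Kernel polytope faces pursuit. In: ECML PKDD (2009)
8. Efron, B., Hastie, T., Johnstone, I., Tibshirani, R.: Least angle regression. Annals of Statistics 32(2), 407–499 (2004)
9. Etscheid, M., Röglin, H.: Smoothed analysis of local search for the maximum-cut problem. ACM Transactions on Algorithms 13(2) (2017)
10. Harrison, J.M., Reiman, M.I.: Reflected Brownian motion on an orthant. Annals of Probability 9(2), 302–308 (1981)
11. Li, Y., Singer, Y.: The well-tempered Lasso. In: ICML (2018)
12. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: ICML (2012)
13. Manthey, B., Röglin, H.: Improved smoothed analysis of the k-means method. In: SODA (2009)
14. Michel, L., Scott, A.: Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint (2023)
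15. Morin, T.L., Prabhu, N., Zhang, Z.: Complexity of the gravitational method for linear programming. Journal of Optimization Theory and Applications 108(3), 633–658 (2001)
16. Osher, S., Ruan, F., Xiong, J., Yao, Y., Yin, W.: Sparse recovery via differential inclusions. Applied and Computational Harmonic Analysis 41(2), 436–469 (2016)
17. Pesme, S., Flammarion, N.: Saddle-to-saddle dynamics in diagonal linear networks. In: NeurIPS (2023)
18. Plumbley, M.D.: Recovery of sparse representations by polytope faces pursuit. In: ICA 2006. LNCS, vol. 3889, pp. 206–213. Springer (2006)
19. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51(3), 385–463 (2004)
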